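# An Additive Complexity Bound for Warm-Started Interior-Point Algorithms on Monotone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods of sequential quadratic programming type replace a nonlinear problem by a sequence of linearized ones. If $N$ subproblems with $\nu$ inequality constraints are each solved from a cold start, the standard interior-point bound is about $N\sqrt\nu$ Newton steps. We construct a method in which warm starts reduce this product to the sum $N+\sqrt\nu$, up to logarithmic factors.

The method applies to monotone variational inequalities with an $L$-Lipschitz Jacobian, over any set with a $\nu$-self-concordant barrier. It needs $L$ and a bound $D$ on the distance from the starting point to a solution. For residual $\epsilon$ we obtain $N=(1+LD^2/\epsilon)^{2/5}$. For convex minimization with objective error $\epsilon D$ the exponent is $2/7$. In high dimension, no deterministic method can lower either exponent, even without constraints. For box constraints the bounds hold from every point of the box. For other sets they hold from every interior point, after a start-up phase whose cost depends logarithmically on the barrier gradient there.

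## 1 Introduction

Sequential quadratic programming, like Newton's method for complementarity problems, solves a sequence of closely related linearized problems. It is natural to start each one from the solution of its predecessor. This was the motivation of Billups and Ferris [BF93], who showed that the infeasible interior-point algorithms of Zhang and Wright converge from arbitrary positive points, and who extended one of them to box constraints. Their theorems justify warm starts but do not say how much work is saved.

Later analyses show that a warm start is cheap when the change in the data is small enough [YW02, Har26], or construct well-centered starting points with small residuals [CGJ25]. Far from a solution, however, consecutive linearizations can differ substantially. We therefore study the cost of the whole sequence.

The number of linearizations has been studied extensively. Write $K=LD^2/\epsilon$. Monteiro and Svaiter obtained, up to logarithms, $K^{2/3}$ for monotone problems in an ergodic sense [MS12], and $K^{2/7}$ for convex minimization [MS13]. The second exponent is optimal [ArSS19]. The first was lowered to $4/7$ for convex-concave problems [CLLZ25]. These results count a constrained subproblem as one operation. Solving each subproblem by the classical interior-point method [NN94] multiplies the count by $\sqrt\nu$.

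The closest earlier methods are those of Monteiro, Sicre and Svaiter [MSS15, SS18]. They interleave proximal and interior-point steps and solve only linear systems, but they inherit the rates of [MS12]. Bounds of order $\sqrt\nu\log(1/\epsilon)$ are known for operators compatible with the barrier [NN94, Chapter 7]. A Lipschitz Jacobian does not imply that property.

We show that the cost of the nonlinearity and the cost of the constraints can be added rather than multiplied. Suppose the Jacobian is Lipschitz and $L$ and $D$ are known. Omitting logarithmic factors, one algorithm for each problem attains both bounds in its row.

| Problem | Linearizations | Newton steps in all subproblems |
|---|---|---|
| Monotone variational inequality | $1+K^{2/5}$ | $K^{2/5}+\sqrt\nu$ |
| Convex minimization | $1+K^{2/7}$ | $K^{2/7}+\sqrt\nu$ |

Up to logarithms, the whole sequence thus costs one cold solve plus one Newton step per subproblem. The proofs also cover Hölder continuous and inexact Jacobians.

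Our contribution is the last column, obtained together with the middle one. We claim no priority for the exponents themselves. To our recollection, $2/5$ already appears as a lower bound in work following [CLLZ25]. Separating two costs is also the aim of gradient sliding [Lan16], and barrier steps have been used in place of projections in online learning [GM23]. We know of no earlier bound of the form above.

Several ingredients are borrowed. The outer iterations adapt Halpern's anchoring [Hal67] and accelerated schemes with accumulated gradients [Nes05, MS13]. The inner iteration is a Bregman proximal method [Eck93] with a large-step rule as in [MS12]. The counting argument in Lemma 2.5 follows an idea of Dvurechensky and Nesterov [DN18]. The new estimates are Lemmas 3.3 and 4.1, which bound the total movement of the subproblem solutions in the geometry of the barrier.

Section 2 states the problem and treats one linearized subproblem. Section 3 gives the method for variational inequalities, and Section 4 the method for convex minimization. Section 5 specializes to boxes and proves a lower bound.

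We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. For a convex function $h$, put
$$\|d\|_{h,x}=\langle\nabla^2h(x)d,d\rangle^{1/2},\qquad B_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$
The dual norm is $\|\cdot\|^*_{h,x}$. A matrix $M$, not necessarily symmetric, is *monotone* if $\langle Md,d\rangle\ge0$ for all $d$. All constants in $O(\cdot)$ are absolute, and arithmetic is exact.

## 2 Algorithm for the Linearized Problem

The variational inequality is

(VI) Find $x^*\in C$ such that $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in C$.

We are given a starting point $x^0\in C$ and make three assumptions.

**Assumption 2.1** *The set $C\subseteq\mathbb R^n$ is closed and convex with nonempty interior. It has a $\nu$-self-concordant barrier $\phi$, with $\nu\ge1$, whose value, gradient and Hessian can be computed.*

The set $C$ may contain lines, in which case $\phi$ is constant along them.

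**Assumption 2.2** *$F$ is monotone on $C$. At any $x\in C$ we can compute $F(x)$ and a monotone matrix $J(x)$ such that, for known $L\geq0$ and $\alpha\in[0,1]$,*
$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|^{1+\alpha}\quad\text{for all }y\in C.$$

**Assumption 2.3** *(VI) has a solution with $\|x^*-x^0\|\le D$, where $D>0$ is known.*

If $F'$ is $L$-Lipschitz, take $J=F'$ and $\alpha=1$. The case $\alpha=0$ covers Jacobian approximations with bounded error.

A *linearization* is one evaluation of $(F,J)$. A *Newton step* solves a bounded number of linear systems with matrices $c_1J(\hat x)+c_2I+\nabla^2\phi(x)$, where $c_1\ge0$ and $c_2>0$. An *$\epsilon$-solution* is a pair $(x,s)$ with $x\in C$ and
$$\|F(x)+s\|\le\epsilon,\qquad \langle s,y-x\rangle\le\epsilon D\quad\text{for all }y\in C.$$

We use the following standard facts [NN94, Chapter 2; Nes04, Sections 4.1–4.2]. Let $h$ be $\phi$ plus a convex quadratic, and let $\sigma=\|y-x\|_{h,x}$. For interior points $x,y$,
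$$B_h(y,x)\ge\sigma-\log(1+\sigma)\ge\frac{\sigma-1}2,\qquad \langle\nabla h(y)-\nabla h(x),y-x\rangle\ge\frac{\sigma^2}{1+\sigma}\ge\sigma-1. \tag{1}$$

Suppose $\nabla^2h$ is nonsingular. If $x$ is interior and $\sigma<1$, then $y$ is interior, the local norms at $x$ and $y$ agree within a factor $1-\sigma$, and
$$B_h(y,x)\le\frac{\sigma^2}{1-\sigma},\qquad \|\nabla h(y)-\nabla h(x)-\nabla^2h(x)(y-x)\|^*_{h,y}\le\Big(\frac{\sigma}{1-\sigma}\Big)^2. \tag{2}$$

The Newton decrement $\kappa=\|\nabla h(x)\|^*_{h,x}$ is at most $2(h(x)-\inf h)+1$. With (2), this gives
$$|h(y)-h(x)|\le (h(x)+1)/20\qquad\text{if }h\ge0\text{ and }\sigma\le1/50. \tag{3}$$
If $\kappa<1$, then $h$ has a minimizer $\bar x$, and
$$\|\bar x-x\|_{h,x}\le\frac\kappa{1-\kappa},\qquad h(x)-h(\bar x)\le\frac{\kappa^2}{1-\kappa}. \tag{4}$$

Finally, for interior $x$, $y\in C$ and $0<\zeta\le1$,
$$\langle\nabla\phi(x),d\rangle\le\sqrt\nu\,\|d\|_{\phi,x},\quad \langle\nabla\phi(x),y-x\rangle\le\nu,\quad \phi((1-\zeta)y+\zeta x)\le\phi(x)+\nu\log\frac1\zeta. \tag{5}$$

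Throughout, $\beta=1/200$.

**Lemma 2.4** *Suppose $|\langle p,d\rangle|\le\beta\|d\|_{\phi,x}$ for all $d$, and let $s=\nabla\phi(x)-p$. Then $\langle s,y-x\rangle\le2\nu$ for all $y\in C$.*

**Proof** After factoring out the lines in $C$, we may assume $\nabla^2\phi$ is nonsingular. Applying (4) to $\phi-\langle s,\cdot\rangle$ gives $\bar x$ with $\nabla\phi(\bar x)=s$ and $\|\bar x-x\|_{\phi,x}\le\beta/(1-\beta)$. By (5),
$$\langle s,y-\bar x\rangle+\langle s,\bar x-x\rangle\le\nu+(\sqrt\nu+\beta)\frac{\beta}{1-\beta}\le2\nu.\qquad\square$$

Our first algorithm starts at an arbitrary interior point $\hat x$. It follows the path $\lambda Q(x)+\nabla h(x)-\nabla h(\hat x)=0$ toward $\lambda=1$, where $Q$ is affine.

**Algorithm 1 – Warm-Started Path Following**

Given $h$, equal to $\phi$ plus a strongly convex quadratic, an interior point $\hat x$, an affine map $Q$ with monotone matrix $M$, and $\bar b\in(0,\infty]$, put
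$$b=B_h(\cdot,\hat x),\qquad x=\hat x,\qquad\lambda=\min\{1,\beta/\|Q(\hat x)\|^*_{h,\hat x}\}.$$
While $\lambda<1$ and $b(x)<\bar b$, do

1. Set $H=\nabla^2h(x)$ and $g=(H+\lambda M)^{-1}\lambda Q(x)$.
2. Set $\tau=\min\{1,\ 1/(20\|g\|_{h,x}),\ 1/\lambda-1\}$ and $\lambda\leftarrow(1+\tau)\lambda$.
3. Set $x\leftarrow x-(H+\lambda M)^{-1}(\lambda Q(x)+\nabla b(x))$.

**Lemma 2.5** *Every step of Algorithm 1 has local length at most $0.055$, and every iterate satisfies*
$$\|\lambda Q(x)+\nabla b(x)\|^*_{h,x}\le\beta .$$
*If $b(x)\le\hat b$ at the start of every pass, the number of passes is $O(\Lambda_0+\sqrt{\Lambda_0\hat b})$, where $\Lambda_0=\log(2+\|Q(\hat x)\|^*_{h,\hat x})$.*

**Proof** The residual bound holds initially. Consider one pass, in coordinates where $H=I$. Let $\rho=\lambda Q(x)+\nabla b(x)$ be the old residual, and put
$$W=(I+\lambda M)^{-1},\qquad W_+=(I+(1+\tau)\lambda M)^{-1}.$$
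Since $M$ is monotone, $W$, $I-W$ and $W_+$ have norm at most one. The vector $g_+=W_+\lambda Q(x)$ satisfies
$$g_+=\frac{g+\tau W_+g}{1+\tau},\qquad g=g_++\tau(I-W)g_+ .$$
Hence $\|g\|/2\le\|g_+\|\le\|g\|$. The step is $d=-W_+\rho-\tau g_+$, so $\|d\|\le\beta+1/20=0.055$. Because $Q$ is affine, (2) bounds the new residual by $(0.055/0.945)^2<0.0034<\beta$.

The step also satisfies $W_+^{-1}d=\tau\nabla b(x)-(1+\tau)\rho$. Taking the inner product with $d$ and using convexity of $b$ gives
$$b(x+d)-b(x)\ge\langle\nabla b(x),d\rangle\ge\|d\|(\|d\|-2\beta)/\tau .$$
If $\tau=1$, the right side is at least $-\beta^2$. Call a pass *short* if $\tau=1/(20\|g\|)<1$. In a short pass $\|d\|\ge1/40-\beta=1/50$, so $b$ increases by at least $1/(5000\tau)$. Only a final pass can be of neither kind.

Take any initial run of passes that is followed by another pass. Since $\lambda\le1$, we have $\sum\tau=O(\Lambda_0)$, so $O(\Lambda_0)$ passes have $\tau=1$. Summing the changes in $b$ gives $\sum_{\rm short}1/\tau=O(\hat b+\Lambda_0)$. By the Cauchy–Schwarz inequality, there are $O(\sqrt{\Lambda_0(\hat b+\Lambda_0)})$ short passes. □

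## 3 Algorithm for the Monotone Variational Inequality

Fix $\epsilon>0$ and define
$$K=\frac{LD^{1+\alpha}}\epsilon,\qquad \Gamma=\epsilon+\|F(x^0)\|+D\|J(x^0)\|+LD^{1+\alpha},\qquad \Lambda=1+\log\frac{\nu\Gamma}\epsilon .$$
In this section $\gamma=2/(2+3\alpha)$. The parameters of the method are
$$N=(1+K)^\gamma,\qquad\theta=\frac1{40N},\qquad r=1+\theta\sqrt\nu,\qquad R=\frac{r\sqrt\Lambda}\theta .$$

We translate $x^0$ to the origin and multiply all lengths by $R/D$, leaving the values of $F$ unchanged. In these coordinates $D$ becomes $R$, the constant $L$ becomes $L'=K\epsilon/R^{1+\alpha}$, and
$$\|F(x)\|\le\Gamma(1+\|x\|/R)^2. \tag{6}$$
Put
$$\psi(x)=\phi(x)+\tfrac12\|x\|^2,\qquad \omega(x)=\psi(x)+\tfrac1{2\theta}\|x\|^2,\qquad A_t=\frac R\Gamma(1-\theta)^{-t}.$$
Let $T$ be the first $t\ge1$ with $A_t\ge R/\epsilon$. Then
$$A_T\le2R/\epsilon,\qquad\theta T\le\Lambda,\qquad \nu\Lambda\le R^2,\qquad T/\theta\le R^2. \tag{7}$$

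The method begins at an approximate minimizer of $\psi$. A smoothing of this kind is used for warm starts in [CGJ25].

**Lemma 3.1** *If $\|\nabla\psi(x_0)\|^*_{\psi,x_0}\le\beta$, then $\|x_0\|\le\sqrt\nu+1$. If $C$ is a box with its logarithmic barrier, such a point is obtained by solving $n$ scalar equations of degree at most three. For general $C$ and interior $x^0$, it is obtained without linearizations in*
$$O\big(\sqrt\nu\,\log(2+D\|\nabla\phi(x^0)\|)\big) \tag{8}$$
*Newton steps, where the gradient is taken in the original coordinates.*

**Proof** The minimizer of $\psi$ satisfies $\|x\|^2=\langle\nabla\phi(x),0-x\rangle\le\nu$, so (4) gives the first claim. For a box, $\psi$ is separable.

In general, follow the path $\nabla\psi(x)=\mu\nabla\phi(0)$ from $x=0$, $\mu=1$. On this path,
$$\|x\|^2=\mu\langle\nabla\phi(0)-\nabla\phi(x),x\rangle+(1-\mu)\langle\nabla\phi(x),-x\rangle\le\nu .$$
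At a point with residual at most $\beta$, (4) and (5) therefore give $\mu\|\nabla\phi(0)\|^*_{\psi,x}\le4\sqrt\nu$. Multiplying $\mu$ by $1-1/(80\sqrt\nu)$ raises the residual to at most $0.055$. One Newton step lowers it below $0.0034$. Stop when $\mu\|\nabla\phi(0)\|\le\beta/4$. □

We generate points $x_t,z_t$ and vectors $G_t$ satisfying
$$x_t=(1-\theta)x_{t-1}+\theta z_t,\qquad G_t+\nabla\psi(x_t)+z_t\approx0 .$$
The barrier acts on the slowly moving average $x_t$. The point $z_t$ need not be feasible.

We take $G_t=\tilde G_t+a_tF(x_t)$, where $\tilde G_t$ and $a_t>0$ are known before stage $t$. Stage $t$ must therefore find an approximate zero of
$$P_t(x)=\tilde G_t+a_tF(x)+\nabla\psi(x)+\frac{x-(1-\theta)x_{t-1}}\theta .$$
This map is $a_tF+\nabla\omega$ plus a constant.

**Algorithm 2 – One Stage**

1. (Prediction.) Put $y_t=(1-\theta)x_{t-1}+\theta z_{t-1}$. Run Algorithm 1 with $h=\psi$, $\hat x=x_{t-1}$, $Q(x)=(x-y_t)/\theta$ and $\bar b=\infty$. Call the result $\hat x_0$.
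2. For $j=1,2,\ldots$, do
   - Linearize at $\hat x=\hat x_{j-1}$. If $\|P_t(\hat x)\|^*_{\omega,\hat x}\le\beta$, return $x_t=\hat x$.
   - Run Algorithm 1 from $\hat x$ with $h=\omega$, $Q(x)=P_t(\hat x)+a_tJ(\hat x)(x-\hat x)$ and $\bar b=r^2$.
   - Keeping $\lambda$ fixed, take Newton steps on $\lambda Q+\nabla b=0$ until the residual has dual local norm at most $\delta_j=2^{-j}\beta$. Call the result $\hat x_j$.

At $\lambda=1$, the equation in Step 2 is the centering condition of a regularized linearization of (VI). For a box, this linearization is a box-constrained linear complementarity problem.

The cost of a stage is governed by
$$S_t=\langle\nabla\psi(x_t)-\nabla\psi(x_{t-1}),x_t-x_{t-1}\rangle,\qquad E_t=S_t+\theta\|z_t-z_{t-1}\|^2 .$$
The first term of $E_t$ measures movement relative to the barrier. The second measures the prediction error, since $x_t-y_t=\theta(z_t-z_{t-1})$.

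**Lemma 3.2** *Suppose that*
$$a_tL'\theta\,(2r\sqrt\theta)^\alpha\le1/10. \tag{9}$$
*Then Algorithm 2 terminates, and*

1. *$b\le E_t+1$ throughout the prediction;*
2. *the stage uses $O(E_t/r^2+\log2r)$ linearizations;*
3. *$\|\hat x_j-x_t\|^2=O(\theta(E_t+1))$ for all $j$.*

**Proof** Define
$$m(x)=B_\psi(x,x_{t-1})+\|x-y_t\|^2/(2\theta).$$
This function is nonnegative and differs from $\omega$ by an affine function. Each iterate of the prediction has Newton decrement at most $\beta$ for $b+\lambda\|\cdot-y_t\|^2/(2\theta)$, which lies between $b$ and $m$. By (4), $b\le\inf m+1$ at these iterates. The prediction therefore terminates, by Lemma 2.5.

The operator $P_t$ is maximal monotone and strongly monotone, so it has a zero $\bar x$ in the interior of $C$. Put $B_j=B_\omega(\bar x,\hat x_j)$.

*One pass of Step 2.* Write $\hat x=\hat x_{j-1}$ and $x=\hat x_j$. Each Newton step with $\lambda$ fixed is no longer than the current residual. By (2), these steps converge quadratically. There are $O(\log(j+1))$ of them, and they move the point a local distance at most $2\beta$.

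The last pass of Algorithm 1 began with $b<r^2$, and $\omega$ is $1/\theta$-strongly convex. Hence
$$\|x-\hat x\|\le\sqrt\theta\,(\sqrt2\,r+0.055+2\beta)\le2r\sqrt\theta .$$
If $\lambda<1$, Algorithm 1 stopped with $b\ge r^2$, and (3) gives $B_\omega(x,\hat x)\ge r^2/2$.

Let $\eta=a_t\big(F(x)-F(\hat x)-J(\hat x)(x-\hat x)\big)$. By (9), $\|\eta\|\le\|x-\hat x\|/(10\theta)$. Since $\|x-\hat x\|^2\le4\theta(B_j+B_{j-1})$,
$$\tfrac12\theta\|\eta\|^2\le(B_j+B_{j-1})/50. \tag{10}$$
The final residual $\rho=\lambda Q(x)+\nabla b(x)$ can be written as
$$\rho=\lambda(P_t(x)-\eta)+(1-\lambda)(\nabla\omega(x)-\nabla\omega(\hat x)). \tag{11}$$

We take the inner product of (11) with $x-\bar x$. Monotonicity of $F$ gives
$$\langle P_t(x)-\eta,x-\bar x\rangle\ge B_j+\frac{\|x-\bar x\|^2}{2\theta}-\|\eta\|\,\|x-\bar x\|\ge B_j-\tfrac12\theta\|\eta\|^2 .$$
The three-point identity gives
$$\langle\nabla\omega(x)-\nabla\omega(\hat x),x-\bar x\rangle=B_j+B_\omega(x,\hat x)-B_{j-1}.$$
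By (1), $\langle\rho,x-\bar x\rangle\le\delta_j(2B_j+1)$. Combining these with (10),
$$(1-2\delta_j)B_j\le\delta_j+\max\{B_{j-1}-r^2/2,\ (B_j+B_{j-1})/50\},$$
and therefore
$$B_j\le(1+3\delta_j)\max\{B_{j-1}-r^2/2,\ B_{j-1}/4\}+2\delta_j. \tag{12}$$

*Termination.* Since $\sum\delta_j\le\beta$, (12) gives $B_j\le2(B_0+1)$ for all $j$. While $B_{j-1}\ge r^2$, it gives
$$B_j\le B_{j-1}-r^2/2+8\delta_j(B_0+1).$$
Thus $B_j<r^2$ after $O(1+B_0/r^2)$ passes. From then on $B_j\le0.51B_{j-1}+2\delta_j$. After $O(\log2r)$ further passes, $B_{j-1}$, $B_j$ and $\delta_j$ are below any prescribed absolute constant.

If that constant is small enough, (1) and (2) give $B_\omega(x,\hat x)<1/2$, which forces $\lambda=1$. Then (10) and (11) give
$$\|P_t(x)\|^*_{\omega,x}\le\delta_j+\sqrt\theta\|\eta\|\le\beta,$$
and the stage ends.

*The bounds.* We have $m(x_t)\le E_t$, which proves Statement 1. Let $\sigma=\|\bar x-x_t\|_{\omega,x_t}$. By (1) and monotonicity,
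$$\sigma^2/(1+\sigma)\le\langle P_t(x_t),x_t-\bar x\rangle\le\beta\sigma .$$
So $\sigma\le1/50$, and (3) gives $m(\bar x)=O(E_t+1)$.

The prediction ends with $\|\nabla m(\hat x_0)\|^*_{\omega,\hat x_0}\le\beta$. By (1), $B_0\le m(\bar x)+\beta(2B_0+1)$, so $B_0=O(E_t+1)$. This proves Statement 2. Statement 3 follows from $\|\hat x_j-\bar x\|^2\le2\theta B_j$, because $x_t$ is one of the points $\hat x_j$. □

We can now state the complete method.

**Algorithm 3 – Sequential Linearization for (VI)**

Compute $x_0$ by Lemma 3.1, and set $z_0=x_0$ and $G_0=A_0F(x_0)$. For $t=1,\ldots,T$, do

1. Set $a_t=A_t$ and $\tilde G_t=0$.
2. Compute $x_t$ by Algorithm 2.
3. Set $z_t=(x_t-(1-\theta)x_{t-1})/\theta$ and $G_t=\tilde G_t+a_tF(x_t)$.

Since $a_t\le2R/\epsilon$ and $r/R\le\theta$, the left side of (9) is at most
$$4K\theta^{1+3\alpha/2}=4K\theta^{1/\gamma}\le1/10 .$$
So Lemma 3.2 applies to every stage.

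We next record some relations that do not depend on the choice in Step 1. The error $e_t=G_t+\nabla\psi(x_t)+z_t$ has a splitting
$$e_t=p_t+q_t,\qquad|\langle p_t,d\rangle|\le\beta\|d\|_{\phi,x_t}\ \text{ for all }d,\qquad\sum_{t=0}^T\|q_t\|^2=O(R^2). \tag{13}$$
For $t\ge1$, write $e_t=P_t(x_t)=\nabla^2\omega(x_t)d_t$, where $\|d_t\|_{\omega,x_t}\le\beta$. Take $p_t=\nabla^2\phi(x_t)d_t$ and $q_t=(1+1/\theta)d_t$. Then $\|q_t\|^2\le1/\theta$, and (7) applies. For $t=0$, split $\nabla\psi(x_0)$ in the same way using $\nabla^2\psi$, and add $G_0+z_0$ to $q_0$. This last vector has norm $O(R)$, by (6) and Lemma 3.1.

Put $v_t=(x_t-x_{t-1})/\theta$ and $v_0=0$. Then
$$z_t=x_t+(1-\theta)v_t\quad(t\ge0),\qquad z_t=x_{t-1}+v_t\quad(t\ge1). \tag{14}$$
Strong convexity of $\psi$ and (1) give
$$\|x_t-x_{t-1}\|^2\le S_t,\qquad|\langle p_t,v_t\rangle|+|\langle p_{t-1},v_t\rangle|\le2\beta(1+S_t)/\theta. \tag{15}$$

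The next lemma is the source of the additive bound. A single $E_t$ may be large, but their sum is only $O(\theta R^2)=O(r^2N\Lambda)$.

**Lemma 3.3** *The iterates of Algorithm 3 satisfy $\|x_t\|+\|z_t\|=O(R)$ and $\sum_{t=1}^TE_t=O(\theta R^2)$.*

**Proof** Let $s_t=\nabla\phi(x_t)-p_t$, so that
$$A_tF(x_t)+s_t+x_t+z_t=q_t. \tag{16}$$
Monotonicity gives $\langle F(x_t),x_t-x^*\rangle\ge0$. Lemma 2.4 and (14) then yield
$$\langle2x_t+(1-\theta)v_t-q_t,\ x_t-x^*\rangle\le2\nu .$$
If $\|x_t-x^*\|\ge\|x_{t-1}-x^*\|$, then $\langle v_t,x_t-x^*\rangle\ge0$, and so
$$2\|x_t-x^*\|^2\le2\nu+(2R+\|q_t\|)\|x_t-x^*\|.$$
Thus at each stage the distance to $x^*$ either decreases or is $O(R)$. Hence $\|x_t\|=O(R)$ for all $t$.

Now apply monotonicity to consecutive iterates. Since $A_{t-1}=(1-\theta)A_t$,
$$\langle(1-\theta)G_t-G_{t-1},v_t\rangle\ge0 .$$
Substitute $G_t=e_t-\nabla\psi(x_t)-z_t$. By (14),
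$$(1-\theta)z_t-z_{t-1}=(1-\theta)(v_t-v_{t-1})-\theta x_{t-1},$$
so we obtain
$$\begin{aligned}\frac{S_t}\theta+(1-\theta)\langle v_t-v_{t-1},v_t\rangle\le{}&\langle\nabla\phi(x_t),x_t-x_{t-1}\rangle+\|x_t\|^2-\|x_{t-1}\|^2\\&+\langle(1-\theta)e_t-e_{t-1},v_t\rangle .\end{aligned} \tag{17}$$

Integrate the first inequality of (5) along the segment from $x_{t-1}$ to $x_t$. By Cauchy–Schwarz, $\phi(x_t)-\phi(x_{t-1})\le\sqrt{\nu S_t}$. Convexity of $\phi$ then gives
$$\langle\nabla\phi(x_t),x_t-x_{t-1}\rangle\le S_t+\sqrt{\nu S_t}\le S_t+\frac{S_t}{4\theta}+\theta\nu .$$
By (15), the last term of (17) is at most
$$2\beta(1+S_t)/\theta+\|q_t\|^2+S_t/4+\langle q_t-q_{t-1},v_t\rangle .$$
Since $\theta\le1/40$, the multiples of $S_t$ in these two bounds total at most $S_t/(2\theta)$.

Sum (17) over $t=1,\ldots,k$, and put $V_k=\|v_k\|^2+\sum_{t\le k}\|v_t-v_{t-1}\|^2$. We have $\sum\langle v_t-v_{t-1},v_t\rangle=V_k/2$. Summation by parts gives
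$$\sum_{t=1}^k\langle q_t-q_{t-1},v_t\rangle=\langle q_k,v_k\rangle-\sum_{t=1}^k\langle q_{t-1},v_t-v_{t-1}\rangle\le\frac{V_k}4+\sum_{t=0}^k\|q_t\|^2 .$$
Using (7) and (13), we conclude that
$$\frac1{2\theta}\sum_{t=1}^kS_t+\frac{V_k}5\le\|x_k\|^2+k\theta\nu+\frac{2\beta k}\theta+2\sum_{t=0}^k\|q_t\|^2=O(R^2).$$
By (14), $\|z_k\|=O(R)$ and $\|z_t-z_{t-1}\|^2\le2S_t+2\|v_t-v_{t-1}\|^2$. The bound on $\sum E_t$ follows. □

**Theorem 3.4** *Under Assumptions 2.1–2.3, Algorithm 3 yields a $c\epsilon$-solution of (VI), where $c$ is an absolute constant. Apart from the start-up phase of Lemma 3.1, it uses*
$$O(N\Lambda^2)\ \text{linearizations}\quad\text{and}\quad O\big((N+\sqrt\nu)\Lambda^3\big)\ \text{Newton steps},$$
*where $N=(1+LD^{1+\alpha}/\epsilon)^{2/(2+3\alpha)}$.*

**Proof** Take $x=x_T$ and $s=s_T/A_T$. By (16) and Lemma 3.3, $\|F(x)+s\|=O(R/A_T)=O(\epsilon)$. By Lemma 2.4, $\langle s,y-x\rangle\le2\nu/A_T\le2\epsilon R$ for all $y\in C$. In the original coordinates this bound is $2\epsilon D$.

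By Lemmas 3.2 and 3.3, the number of linearizations is
$$O(\theta R^2/r^2+T\log2r)=O(N\Lambda^2).$$

The same lemmas show that every linearization point $\hat x$ has norm $O(R)$. By (5) and (6),
$$\|P_t(\hat x)\|^*_{\omega,\hat x}=O(R\Gamma/\epsilon+\sqrt\nu+R/\theta).$$
In the prediction, $\|Q(x_{t-1})\|=\|x_{t-1}-z_{t-1}\|=O(R)$. These quantities, and every index $j$ in Algorithm 2, are bounded by a fixed polynomial in $\nu\Gamma/\epsilon$. Hence $\Lambda_0=O(\Lambda)$ in every call of Algorithm 1, and $\log(j+1)=O(\Lambda)$.

By Lemma 2.5 with $\hat b=r^2$, each linearized subproblem takes $O(r\Lambda)$ Newton steps. Since $Nr\le N+\sqrt\nu$, they take $O((N+\sqrt\nu)\Lambda^3)$ steps together. By Cauchy–Schwarz, the predictions take
$$O\Big(T\Lambda+\sqrt{\Lambda T\textstyle\sum_t(E_t+1)}\Big)=O(N\Lambda^2+Nr\Lambda^{3/2})$$
steps, which is within the same bound. □

Running the algorithm with $\epsilon/c$ gives an $\epsilon$-solution and changes the bounds only by constant factors.

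## 4 Algorithm for Convex Minimization

Now let $F=\nabla f$, where $f$ is convex on $C$, and put $f^*=f(x^*)$. We keep the definitions of Section 3, but with
$$\gamma=2/(4+3\alpha).$$
The change of scale multiplies $f$ by $R/D$.

**Algorithm 4 – Sequential Quadratic Programming**

Run Algorithm 3 with Step 1 replaced by

1. Set $a_t=\theta A_t=A_t-A_{t-1}$ and $\tilde G_t=G_{t-1}$.

Now $a_t\le2\theta R/\epsilon$, so the left side of (9) is at most $4K\theta^{2+3\alpha/2}=4K\theta^{1/\gamma}\le1/10$. Lemma 3.2 and relations (13)–(15) therefore still hold.

The gradients of $f$ are accumulated in $G_t$, but those of the barrier are not. The barrier thus acts through the difference $\nabla\psi(x_t)-\nabla\psi(x_{t-1})$, much like the Hessian-driven damping of [AABR02]. This is what gives $S_t$ a weight of order $1/\theta$ in the next proof.

**Lemma 4.1** *The iterates of Algorithm 4 satisfy*
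$$\|x_t\|+\|z_t\|=O(R),\qquad\sum_{t=1}^TE_t=O(\theta R^2),\qquad A_T(f(x_T)-f^*)=O(R^2).$$

**Proof** Let $\zeta=A_0/A_T$ and $\bar x=(1-\zeta)x^*+\zeta x_0$. By (5) and (7), $\psi(\bar x)-\psi(x_0)\le O(R^2)$. By (1) and the choice of $x_0$,
$$B_\psi(\bar x,x_0)\le O(R^2)+\beta(2B_\psi(\bar x,x_0)+1),$$
so $B_\psi(\bar x,x_0)=O(R^2)$. Convexity and (6) give, for $t\le T$,
$$0\le A_t(f(\bar x)-f^*)\le A_0(f(x_0)-f^*)\le A_0\|F(x_0)\|\,\|x_0-x^*\|=O(R^2). \tag{18}$$
Define
$$\Phi_t=A_t(f(x_t)-f(\bar x))+B_\psi(\bar x,x_t)+\tfrac12\|z_t-\bar x\|^2 .$$
The preceding bounds show that $\Phi_0\le O(R^2)$.

Since $A_tx_t-A_{t-1}x_{t-1}=a_tz_t$, convexity of $f$ gives
$$A_t(f(x_t)-f(\bar x))-A_{t-1}(f(x_{t-1})-f(\bar x))\le\langle G_t-G_{t-1},z_t-\bar x\rangle .$$
Substitute $G_t=e_t-\nabla\psi(x_t)-z_t$. By (14) and the three-point identity,
$$\langle\nabla\psi(x_t)-\nabla\psi(x_{t-1}),z_t-\bar x\rangle\ge B_\psi(\bar x,x_t)-B_\psi(\bar x,x_{t-1})+\frac{1-\theta}\theta S_t .$$
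Apply the Euclidean three-point identity to $\langle z_t-z_{t-1},z_t-\bar x\rangle$ and sum over $t$. This yields
$$\Phi_k+\sum_{t=1}^k\Big(\frac{1-\theta}\theta S_t+\tfrac12\|z_t-z_{t-1}\|^2\Big)\le\Phi_0+\sum_{t=1}^k\langle e_t-e_{t-1},z_t-\bar x\rangle. \tag{19}$$

The last sum equals
$$\langle e_k,z_k-\bar x\rangle-\langle e_0,x_0-\bar x\rangle-\sum_{t=1}^k\langle e_{t-1},z_t-z_{t-1}\rangle .$$
By (13), the vectors $q_t$ contribute at most
$$\tfrac14\|z_k-\bar x\|^2+\tfrac14\sum_{t=1}^k\|z_t-z_{t-1}\|^2+O(R^2).$$
For the vectors $p_t$, use
$$z_t-z_{t-1}=v_t-(1-\theta)v_{t-1},\qquad z_k-\bar x=x_k-\bar x+(1-\theta)v_k .$$
Each $v_t$ is paired once with $p_{t-1}$ and once with $p_t$. By (1) and (15), the vectors $p_t$ therefore contribute at most
$$\frac{2\beta}\theta\sum_{t=1}^k(1+S_t)+2\beta\big(B_\psi(\bar x,x_k)+B_\psi(\bar x,x_0)+1\big).$$

Absorb these terms into the left side of (19), and use (7) and (18). We obtain
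$$A_k(f(x_k)-f^*)+\tfrac14\|z_k-\bar x\|^2+\frac1{4\theta}\sum_{t=1}^kE_t=O(R^2).$$
All three terms are nonnegative, so each is $O(R^2)$. Finally, $x_k$ is a convex combination of $z_0,\ldots,z_k$, so $\|x_k\|=O(R)$. □

**Theorem 4.2** *Suppose Assumptions 2.1–2.3 hold with $F=\nabla f$ and $f$ convex. Then Algorithm 4 yields an interior point $x$ with $f(x)-f^*\le c\epsilon D$, where $c$ is an absolute constant. Apart from the start-up phase of Lemma 3.1, it uses*
$$O(N\Lambda^2)\ \text{linearizations}\quad\text{and}\quad O\big((N+\sqrt\nu)\Lambda^3\big)\ \text{Newton steps},$$
*where $N=(1+LD^{1+\alpha}/\epsilon)^{2/(4+3\alpha)}$.*

**Proof** Lemma 4.1 gives $f(x_T)-f^*=O(\epsilon R)$, which is $O(\epsilon D)$ in the original scale. The counting is that of Theorem 3.4, with Lemma 4.1 in place of Lemma 3.3. The only new term in $P_t$ is $G_{t-1}$. Its norm is at most $A_T\max_t\|F(x_t)\|=O(R\Gamma/\epsilon)$, so again $\Lambda_0=O(\Lambda)$. □

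## 5 Box-Constrained Complementarity Problems

Let $C=\prod_i[l_i,u_i]$, with $l_i<u_i$ and infinite bounds allowed. The logarithmic barrier of the finite bounds has $\nu\le2n$ and a diagonal Hessian. Here (VI) is the nonlinear form of the box-constrained problem in [BF93, Section 4].

**Corollary 5.1** *Let $F$ be monotone on the box $C$, with an $L$-Lipschitz Jacobian. Let $x^0$ be any point of $C$ within distance $D$ of a solution, where $L$ and $D$ are known. Put $N=(1+LD^2/\epsilon)^{2/5}$. Then one can compute $l<x<u$ and $w,w'\ge0$, with zero multipliers for infinite bounds, such that*
$$\|w-w'-F(x)\|\le\epsilon,\qquad\sum_{l_i>-\infty}w_i(x_i-l_i)+\sum_{u_i<\infty}w_i'(u_i-x_i)\le\epsilon D .$$
*The work consists of $n$ scalar equations of degree at most three, $O(N\Lambda^2)$ evaluations of $(F,F')$, and $O((N+\sqrt n)\Lambda^3)$ linear systems. Each system matrix is a positive diagonal matrix plus a nonnegative multiple of a Jacobian.*

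**Proof** Obtain an $\epsilon$-solution $(x,s)$ from Theorem 3.4 with $\alpha=1$. Let $w$ and $w'$ be the negative and positive parts of $s$. The quantity $\sup_{y\in C}\langle s,y-x\rangle$ is finite, so the multipliers of infinite bounds vanish. This supremum then equals the displayed sum. □

The two quantities in the corollary are the infeasibility and the complementarity gap that make up the merit function of [BF93]. The starting point may lie on the boundary. Neither strict complementarity nor uniqueness of the solution is needed.

It remains to consider the exponents. For convex minimization with $\alpha=1$, Arjevani, Shamir and Shiff [ArSS19] showed that deterministic second-order methods need $\Omega((LD^3/\epsilon')^{2/7})$ evaluations to reach objective error $\epsilon'$. Their bound holds without constraints, when the dimension is large enough and the Lipschitz constant of the gradient is unrestricted. With $\epsilon'=\epsilon D$, this matches Theorem 4.2 up to logarithms.

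For the monotone case we include a short proof by the resisting-oracle method of [NY83].

**Proposition 5.2** *Let $\alpha\in[0,1]$ and let $k\ge1$ be an integer. Put $C=\mathbb R^{2k}$, $x^0=0$, $L=1$, $D=k^{3/2}$ and $\epsilon=\sqrt k/2$, so that $k=(K/2)^{2/(2+3\alpha)}$. No deterministic method using fewer than $k$ linearizations finds an $\epsilon$-solution of every problem satisfying Assumptions 2.2–2.3 with these parameters and $J=F'$.*

**Proof** Let $\chi(\xi)=\int_0^\xi\min\{\max\{\tau,0\},1\}\,d\tau$. For orthonormal vectors $b_1,\ldots,b_k$, write $\xi_i=\langle b_i,x\rangle$ and define
$$F(x)=x-kb_1-\sum_{i<k}\chi(\xi_i)\,b_{i+1}.$$
This is the identity minus a nonexpansive map, so it is monotone. The linearization error of $\chi$ over an increment $\tau$ is at most $\min\{|\tau|,\tau^2\}\le|\tau|^{1+\alpha}$. Hence Assumption 2.2 holds with $L=1$. The zero of $F$ lies in the span of the $b_i$ and has $0\le\xi_i\le k$, so its norm is at most $D$.

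Since $\xi-\chi(\xi)\le1/2$, any $x$ with $\xi_k=0$ satisfies
$$\sum_i\langle b_i,F(x)\rangle\le(k-1)/2-k<-k/2 .$$
Thus $\|F(x)\|>\epsilon$. As $C$ is the whole space, an $\epsilon$-solution must have $s=0$. So no such $x$ belongs to an $\epsilon$-solution.

We may assume that the method makes exactly $k-1$ queries. Regard its output as a $k$th point. Choose $b_i$ after the $i$th point is announced, orthogonal to the first $i$ points and to $b_1,\ldots,b_{i-1}$. Because $\chi(0)=\chi'(0)=0$, the values of $F$ and $F'$ at the $i$th point depend only on $b_1,\ldots,b_i$. The answers are therefore consistent with the final $F$, and the output has $\xi_k=0$. □

## 6 Summary and Conclusions

For monotone problems with known smoothness and distance bounds, warm starts reduce the cost of a sequence of $N$ linearized subproblems from about $N\sqrt\nu$ Newton steps to about $N+\sqrt\nu$. With a Lipschitz Jacobian, the number of linearizations remains optimal up to logarithms among deterministic methods in high dimension. The saving does not require each subproblem to be close to its predecessor. It comes from monotonicity, which bounds the total movement of the subproblem solutions.

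The results concern Algorithms 3 and 4, whose subproblems carry barrier and proximal terms. They do not apply to classical sequential quadratic programming with every subproblem solved exactly. The term $\sqrt\nu$ is the classical bound for a single linear problem, and we have not shown that it is necessary. We have also made no attempt to minimize the logarithmic factors.

## References

[AABR02] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, *A second-order gradient-like dissipative dynamical system with Hessian-driven damping*, Journal de Mathématiques Pures et Appliquées **81** (2002).

[ArSS19] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Mathematical Programming **178** (2019).

[BF93] S. C. Billups and M. C. Ferris, *Convergence of infeasible interior-point algorithms from arbitrary starting points*, Computer Sciences Technical Report 1180, University of Wisconsin, 1993.

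[CGJ25] Y. Chen, P. Goulart, and C. Jones, *A warmstarting technique for general conic optimization in interior point methods*, arXiv:2512.00693, 2025.

[CLLZ25] L. Chen, C. Liu, L. Luo, and J. Zhang, *Solving convex-concave problems with $\tilde O(\epsilon^{-4/7})$ second-order oracle complexity*, Conference on Learning Theory, 2025.

[DN18] P. Dvurechensky and Yu. Nesterov, *Global performance guarantees of second-order methods for unconstrained convex minimization*, CORE Discussion Paper, 2018.

[Eck93] J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Mathematics of Operations Research **18** (1993).

[GM23] K. Gatmiry and Z. Mhammedi, *Projection-free online convex optimization via efficient Newton iterations*, Advances in Neural Information Processing Systems, 2023.

[Hal67] B. Halpern, *Fixed points of nonexpanding maps*, Bulletin of the American Mathematical Society **73** (1967).

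[Har26] K. Harish, *Warm-start interior-point methods for online second-order cone programming*, arXiv:2607.24778, 2026.

[Lan16] G. Lan, *Gradient sliding for composite optimization*, Mathematical Programming **159** (2016).

[MS12] R. D. C. Monteiro and B. F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM Journal on Optimization **22** (2012).

[MS13] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM Journal on Optimization **23** (2013).

[MSS15] R. D. C. Monteiro, M. R. Sicre, and B. F. Svaiter, *A hybrid proximal extragradient self-concordant primal barrier method for monotone variational inequalities*, SIAM Journal on Optimization **25** (2015).

[Nes04] Yu. Nesterov, *Introductory lectures on convex optimization*, Kluwer, 2004.

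[Nes05] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Mathematical Programming **103** (2005).

[NN94] Yu. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, 1994.

[NY83] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

[SS18] M. R. Sicre and B. F. Svaiter, *A $O(1/k^{3/2})$ hybrid proximal extragradient primal–dual interior point method for nonlinear monotone mixed complementarity problems*, Computational and Applied Mathematics **37** (2018).

[YW02] E. A. Yıldırım and S. J. Wright, *Warm-start strategies in interior-point methods for linear programming*, SIAM Journal on Optimization **12** (2002).
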